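# A SHARP THRESHOLD FOR THE INTERIOR OF THE COMPLETELY POSITIVE CONE UNDER RANDOM SPARSE FACTORISATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $B$ be an $n\times m$ matrix whose entries are independently $1$ with probability $k/n$ and $0$ otherwise, where $1\le k\le n^{o(1)}$. We study when $BB^T$ enters the interior of the completely positive cone as columns are added. The following statements hold with probability tending to one. If $k\le(16-\varepsilon)\log^2n$, the matrix enters the interior exactly when its last zero entry disappears. If $k/\log^2n\to\infty$, it enters much later, at $m=(1+o(1))\,n^2/(8k\log n)$. In the second case, up to $1-\varepsilon$ times this threshold, $B$ is essentially the only nonnegative factor of $BB^T$, even when any number of columns is allowed. This is proved by constructing a copositive matrix whose zeros are exactly the rays through the random columns.

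**Key words.** Completely positive matrices, Copositive matrices, Random matrices, Sharp thresholds.

**AMS subject classifications.** 15A23, 15B48, 60B20.

## 1. Introduction.

Many hard optimisation problems are linear problems over the cone of *completely positive* matrices [6], which are the matrices $BB^T$ with $B$ entrywise nonnegative. The dual cone consists of the *copositive* matrices, whose quadratic forms are nonnegative on $\mathbb R^n_+$; see [2]. Our notation is as follows:

- $\mathcal C$ and $\mathcal C^*$ are the copositive and completely positive cones, and $\langle A,U\rangle=\operatorname{trace}(AU)$;
- $\mathcal S_+$ and $\mathcal N$ are the cones of positive semidefinite and of nonnegative symmetric matrices;
- $\mathcal V^A=\{x\in\mathbb R^n_+\mid x^TAx=0\}$ is the set of zeros of $A$;
- $\mathbf 1$ and $J$ are the all-ones vector and matrix, and $[n]=\{1,\dots,n\}$;
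- $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix.

Improving on Dür and Still [10], Dickinson [8] showed that $BB^T$ lies in $\operatorname{int}(\mathcal C^*)$ whenever $B\ge0$ has rank $n$ and one strictly positive column. His proof rests on the equivalence [8, Theorem 3.2]

$$\sum_{c=1}^m u_cu_c^T\in\operatorname{bd}(\mathcal C^*)\iff u_1,\dots,u_m\in\mathcal V^A\text{ for some }A\in\mathcal C\setminus\{0\},\tag{1.1}$$

valid for $u_c\in\mathbb R^n_+$. He asked how an interior point can be recognised from a decomposition that is not of his special form. Zhou and Fan [21] later gave a test for interior points by a hierarchy of semidefinite programs. Membership of $\mathcal C^*$ is itself NP-hard [9].

We consider Dickinson's question for typical sparse decompositions. Let $u_1,u_2,\ldots\in\{0,1\}^n$ have independent entries, each equal to $1$ with probability $p=k/n$. Throughout, $1\le k\le n^{o(1)}$ and $n\to\infty$. Put

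$$U_m=\sum_{c=1}^m u_cu_c^T,\qquad L=\log n,\qquad m_0=\frac{2n^2L}{k^2},\qquad m_1=\frac{n^2}{8kL}.$$

A strictly positive column takes about $p^{-n}$ steps to appear. On the other hand, $U_m$ cannot be interior while it has a zero entry, and its last zero disappears at about $m_0$.

We show that for $k\le(16-\varepsilon)L^2$ a zero entry is the only obstruction. For $k/L^2\to\infty$ there is a second obstruction, which disappears at $(1+o(1))m_1$. In that case, for $(1+\varepsilon)m_0\le m\le(1-\varepsilon)m_1$, the matrix $U_m$ is positive definite and entrywise positive, but it lies on the boundary and has a unique decomposition. The precise statements are Theorem 4.3 and Corollary 4.4.

Copositive matrices with many isolated zeros were constructed in [4, 12, 15], where the zeros have a cyclic structure. Unique factorisations have been studied for triangle-free graphs [18], through infinitesimal rigidity [14], and for random sparse binary factors with fewer columns than rows [7]. These results do not apply to $n^{2-o(1)}$ independent random columns.

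The order of $m_1$ is familiar from neural networks. Replica calculations predict that about $n/(2p\log(1/p))$ sparse patterns can be stored as fixed points [11, 17], which is asymptotically $4m_1$. In our problem the patterns must be exact global minimisers of a symmetric form.

Several tools are borrowed. Our first approximation to the copositive matrix is a form of the Hebbian rule for sparse patterns [20]. We correct it by a martingale that preserves the constraints already met, an idea taken from discrepancy theory [1, 16]. The passage from integer to real vectors in Section 3 is a sampling form of the grid approximation in [3].

We write w.h.p. for "with probability tending to one". An estimate holds w.o.p. ("with overwhelming probability") if, for each fixed $b$, its implied constants can be chosen so that it fails with probability $O(n^{-b})$. Constants may depend on $\varepsilon$ and on other fixed parameters.

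We use two standard inequalities. The first is Freedman's inequality [19], which contains Bernstein's. If $\Delta_t$ are symmetric $d\times d$ martingale differences with $\|\Delta_t\|\le b$ and $\|\sum_t\mathbb E[\Delta_t^2\mid\text{past}]\|\le v$, then

$$\mathbb P\Big(\big\|\textstyle\sum_t\Delta_t\big\|\ge y\Big)\le2d\exp\Big(-\frac{y^2}{2v+2by/3}\Big).\tag{1.2}$$

The second is the Efron–Stein inequality [5]. For $u$ distributed as $u_1$, it gives

$$\operatorname{Var}F(u)\le p\sum_i\mathbb E(\partial_iF)^2,\tag{1.3}$$

where $\partial_iF$ is the change in $F$ when the $i$th entry of $u$ is switched from $0$ to $1$.

## 2. A quadratic form with prescribed zeros.

In this section and the next we assume that $k/L^2\to\infty$. Fix $\varepsilon\in(0,1)$ and put

$$m=\lfloor(1-\varepsilon)m_1\rfloor,\quad\lambda=mp^2,\quad\rho=\sqrt{1-\varepsilon},\quad\tau=\max\{(\log k)/L,\ L^2/k\}^{1/10}.$$

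Then $\tau\to0$, $\tau^{10}\ge1/L$, and

$$2\lambda L\le\rho^2k/4,\tag{2.1}$$

with asymptotic equality. Fix $\rho<\rho_1<\rho_2<1$ and $a\in(0,1/20]$ with $1+6a<(\rho_1/\rho)^2$. Let $S_c$ be the support of $u_c$, and let $B=[u_1|\cdots|u_m]$.

Let $\mathcal S_0$ be the space of symmetric matrices with zero diagonal. Its coordinates are the pairs $e=\{i,j\}$, and we identify $e$ with the corresponding unit vector. We write

$$X\cdot Y=\sum_eX_eY_e,\qquad|X|^2=X\cdot X,\qquad|X|_\infty=\max_e|X_e|,$$

and $X_j$ for the $j$th row of $X$. Let $\chi(S)$ be the indicator of the pairs inside $S$. Let $\sigma(j,S)$ be the indicator of the pairs $\{i,j\}$ with $i\in S\setminus\{j\}$, so that $\sigma(j,S_c)\cdot X=(Xu_c)_j$. For $\mathcal I\subseteq[m]$ put

$$H_{\mathcal I}=\sum_{c\in\mathcal I}\big(\chi(S_c)-p^2\chi([n])\big),\qquad H=H_{[m]}.$$

Our copositive matrix will be $A=kI+J-2(H+R)$, for a correction $R\in\mathcal S_0$.

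**Lemma 2.1.** *For any fixed $\mathcal I\subseteq[m]$ and $c\in[m]$, the following hold w.o.p.*

*(a) $|S_c|=k+O(\sqrt{kL})$, and $|S_c\cap S_d|=O(1)$ for all $d\ne c$.*

*(b) $|H_{\mathcal I}|_\infty=O(\sqrt k)$ and $\|H_{\mathcal I}\|\le n^{0.6}$. Each row of $H_{\mathcal I}$ has squared norm at most $(1+1/L)\lambda n$, and has sum at most $n^{0.6}$ in absolute value.*

*(c) The numbers $(H_{\mathcal I}u_c)_j$, $j\notin S_c$, are $O(k\sqrt{|\mathcal I|/m}+L)$, and only $O(1)$ of them exceed $\rho_1k/2$.*

*Proof.* Part (a) follows from (1.2) and the bound $\mathbb P(|S_c\cap S_d|\ge h)\le(np^2)^h$.

For (b), the entries are centred binomial variables of variance at most $\lambda$, so they are $O(\sqrt{\lambda L}+L)=O(\sqrt k)$. For the row sums and the spectral norm, discard columns with $|S_d|>2k$, of which w.o.p. there are none. Then (1.2) applies with $b=O(k)$ and $v=n^{1+o(1)}$. Given row $j$ of $B$, the entries of row $j$ of $H_{\mathcal I}$ are independent, and w.o.p. their second moments are at most $\lambda+o(1)$. Applying (1.2) to their squares, truncated at $O(k)$, bounds the row norm.

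For (c), condition on $u_c$ and on the rows of $B$ indexed by $S_c$. Put $w_d=|S_d\cap S_c|$ for $d\in\mathcal I\setminus\{c\}$. W.o.p. every $w_d$ is $O(1)$, and both $\sum w_d$ and $\sum w_d^2$ equal $|\mathcal I|\,p\,|S_c|+O(n^{0.6})$. The variables

$$(H_{\mathcal I}u_c)_j=\sum_dw_d(u_d)_j-|\mathcal I|\,p^2|S_c|\qquad(j\notin S_c)$$

are then independent, with mean $o(1)$ and variance at most $(1+o(1))\lambda k|\mathcal I|/m+o(1)$. So (1.2) gives the first claim. With (2.1), it also shows that each variable exceeds $\rho_1k/2$ with probability at most $n^{-1-6a}$. This gives the second claim. □

We fix the constants in Lemma 2.1 so that it fails with probability $O(n^{-50})$. Let $K_0$ be the resulting bound on the count in (c).

We now expose the columns one at a time and define matrices $R^{(0)}=0,R^{(1)},\dots,R^{(m)}$ in $\mathcal S_0$. Let $P_t$ be the orthogonal projection of $\mathcal S_0$ onto the span of

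$$\sigma(j,[n])\quad(j\in[n])\qquad\text{and}\qquad\sigma(j,S_c)\quad(c\le t,\ j\in S_c).$$

Let $Q_t$ be the complementary projection. The increment $R^{(t+1)}-R^{(t)}$ will lie in the range of $Q_t$. It therefore has zero row sums, and it leaves $(R^{(t)}u_c)_j$ unchanged for $c\le t$ and $j\in S_c$.

**Definition 2.2.** The time $t$ is *regular* if $H_{[t]}$ satisfies Lemma 2.1(b) and, for all $e$ and $j$,

$$(P_t)_{ee}\le1/L,\qquad|R^{(t)}|_\infty\le\sqrt k,\qquad\|R^{(t)}_j\|^2\le\lambda n,\qquad\|R^{(t)}\|\le n^{0.6}.$$

Until the end of Lemma 2.6, we condition on $u_1,\dots,u_t$ and assume that $t$ is regular. Write $Q=Q_t$, $u=u_{t+1}$, $S=S_{t+1}$, $s=|S|$ and $G=H_{[t]}+R^{(t)}$. Then

$$|G|_\infty=O(\sqrt k),\quad\|G_j\|^2\le5\lambda n,\quad\|G\mathbf 1\|_\infty\le n^{0.6},\quad\|G\|\le2n^{0.6}.\tag{2.2}$$

**Lemma 2.3.** *There is a symmetric operator $M$ on $\mathcal S_0$, with range in that of $Q$, such that $\|M\|\le2$ and*

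$$M_{ee}=1,\qquad M_{ef}=O(1/L)\ \ (e\ne f),\qquad|Me-e|=O(L^{-1/2}).$$

*Proof.* We have $Q_{ee}\ge1-1/L$ and $\sum_{f\ne e}Q_{ef}^2=Q_{ee}(1-Q_{ee})\le1/L$. So the matrix $(Q_{ef}^2)$ differs from the identity by at most $3/L$ in the maximum row sum norm. The system $\sum_fQ_{ef}^2d_f=1$ therefore has a solution with $d_f=1+O(1/L)$.

Put $M=Q\operatorname{diag}(d)Q$. It has unit diagonal, and $\|M-Q\|=O(1/L)$. The other claims follow from $|Q_{ef}|=|(P_t)_{ef}|\le1/L$ for $e\ne f$, and $|P_te|\le L^{-1/2}$. □

For $X\in\mathcal S_0$, let $\Lambda(X)$ be the union of the pairs $f$ with $|X_f|>n^{-a}$. If $|X|\le n^{o(1)}$, then

$$|\Lambda(X)|\le n^{2a+o(1)},\qquad\mathbb P(|S\cap\Lambda(X)|\ge h)\le n^{-0.8h}.\tag{2.3}$$

**Lemma 2.4.** *With probability $1-O(n^{-50})$ the set $S$ is good, in the following sense:*

*(a) $s=k+O(\sqrt{kL})$ and $\|Gu\|_\infty=O(k)$;*

*(b) for every pair $e$, the set $S$ contains $O(1)$ elements of $\Lambda(Me)\cup\Lambda(Qe)$;*

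*(c) at most $\tau^{-3}$ indices $j\in S$ have $|(Gu)_j|>\tau k$.*

*Proof.* Part (a) follows from (1.2) and (2.2), and part (b) from (2.3).

For (c), call $j$ and $l$ linked if the inner product of $G_j$ and $G_l$ exceeds $n^{0.9}$ in absolute value. By (2.2), each index is linked to at most $n^{0.4+o(1)}$ others. Hence w.o.p. each index is linked to $O(1)$ elements of $S$. If (c) then fails, $S$ contains $r=\Theta(\tau^{-3})$ pairwise unlinked indices whose values $(Gu)_j$ have the same sign and exceed $\tau k$ in absolute value.

Fix $r$ pairwise unlinked indices, and let $w$ be the sum of the corresponding rows of $G$. Then $\|w\|^2\le6r\lambda n$ and $\|w\|_\infty=O(r\sqrt k)$. Given that these indices lie in $S$, the mean of $w^Tu$ is $O(r^2\sqrt k)=o(r\tau k)$. By (1.2), the conditional probability that $|w^Tu|>r\tau k$ is at most

$$\exp\big(-\Omega(\min\{r\tau^2L,\ \tau\sqrt k\})\big)\le\exp(-\Omega(L/\tau)).$$

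The expected number of $r$-subsets of $S$ is at most $k^r=\exp(o(L))$, and so (c) holds w.o.p. □

Let $\Gamma=\{j\notin S\mid(H_{[t]}u)_j>\rho_1k/2\}$, except that we put $\Gamma=\emptyset$ if this set has more than $K_0$ elements. By (1.2), (2.1) and Lemma 2.1(b),

$$\mathbb P(j\in\Gamma)\le n^{-1-6a},\tag{2.4}$$

and the same holds given that one or two specified indices lie in $S$.

Let $\mathcal E$ be the set of pairs inside $S$. Let $\mathcal E^+$ consist of $\mathcal E$ and the pairs joining $S$ to $\Gamma$. For good $S$ and every pair $e$,

$$\sum_{f\in\mathcal E^+\setminus\{e\}}\big(|M_{ef}|+|Q_{ef}|\big)=O(1/L).\tag{2.5}$$

Indeed, only $O(1)$ of these entries exceed $n^{-a}$, and there are $O(k^2)$ entries in all.

Put $\mu(s)=(k+s)/2-(1-p^2)(s-1)$. For good $S$, let $Y\in\mathcal S_0$ be supported on $\mathcal E$, with

$$Y_{ij}=y_0-\frac{(Gu)_i+(Gu)_j}{s-2},\qquad y_0=\frac{\mu(s)}{2(s-1)}+\frac{u^TGu}{(s-1)(s-2)}.$$

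Summing along a row gives

$$((G+Y)u)_j=\mu(s)/2\qquad(j\in S).\tag{2.6}$$

Since $S$ is good, $\mu(s)=O(\sqrt{kL})$, $y_0=O(\tau)$ and $|Y|_\infty=O(1)$.

Let $\kappa>0$ be a constant, to be chosen in Theorem 2.8. Given $\zeta\in\mathcal S_0$, we define a random matrix $Z\in\mathcal S_0$. If $S$ is not good, then $Z=0$. Otherwise $Z$ is supported on $\mathcal E^+$, equals $-\kappa$ on $\mathcal E^+\setminus\mathcal E$, and satisfies

$$(M(Z-\zeta))_e=Y_e\qquad(e\in\mathcal E).\tag{2.7}$$

This determines $Z$. Indeed, by (2.5) the principal submatrix $M_{\mathcal E}$ is within $O(1/L)$ of the identity in the maximum row sum norm.

The map $\zeta\mapsto\mathbb EZ$ is affine. Its linear part is $\mathbb E[1_{\rm good}M_{\mathcal E}^{-1}]M$, where the inverse is padded with zeros. The expectation lies between $0$ and $2p^2$ times the identity, so the linear part has norm at most $4p^2$. The value at $\zeta=0$ has entries $O(p^2)$. Hence the map has a fixed point with $|\zeta|=O(np^2)$. We use this $\zeta$, and set

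$$\Delta=M(Z-\zeta),\qquad R^{(t+1)}=R^{(t)}+\Delta.$$

Thus $\mathbb E\Delta=0$, $|Z|_\infty=O(1)$ and $|\Delta|=O(k)$. For good $S$ and $e\in\mathcal E$,

$$Z_e-Y_e=(M\zeta)_e-\sum_{f\in\mathcal E^+\setminus\{e\}}M_{ef}Z_f=O(1/L).\tag{2.8}$$

**Lemma 2.5.** *For every $X\in\mathcal S_0$ we have $\mathbb E(X\cdot\Delta)^2=O(\tau^2p^2|X|^2)$.*

*Proof.* Replacing $X$ by $MX$ and rescaling, it suffices to prove $\operatorname{Var}(X\cdot Z)=O(\tau^2p^2)$ when $X\mathbf 1=0$ and $|X|=1$. For good $S$,

$$X\cdot Z=X\cdot(Z-Y)+y_0\,X\cdot\chi(S)-\psi(s)F(u),\tag{2.9}$$

where $\psi(s)=1/\max\{s-2,k/2\}$ and $F(u)=\sum_{j\in S}(Xu)_j(Gu)_j$.

Consider the first term. For $f\ne e$, (2.4) gives $\mathbb P(e\in\mathcal E,\ f\in\mathcal E^+)=O(p^3)$. By (2.4), (2.8) and the Cauchy–Schwarz inequality,

$$\mathbb E[1_{\rm good}(Z-Y)_e^2]=O(pn^{-1-6a}+p^2|\zeta|^2+k^2p^3)=O(p^2n^{-6a}).$$

As $Z-Y$ has $O(k^2)$ nonzero entries, the first term has second moment $O(k^2p^2n^{-6a})$ on the good event.

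Since $X\mathbf 1=0$, we have $X\cdot\chi(S)=\sum_{i<j}X_{ij}(u_i-p)(u_j-p)$, where $u_i$ here denotes an entry of $u$. So the second term has second moment $O(\tau^2p^2)$ on the good event.

For the third term we use (1.3). When $u_i=0$,

$$\partial_iF=(Xu)_i(Gu)_i+\sum_ju_jX_{ij}G_{ij}+u^T\operatorname{diag}(X_i)Gu+u^T\operatorname{diag}(G_i)Xu.$$

Dropping the condition $u_i=0$ costs a factor of at most $1/(1-p)$ in second moments. By (2.2), each of the first two summands has second moment

$$O\big(p\|X_i\|^2(p\|G_i\|^2+|G|_\infty^2+1)\big)=O(p\lambda k\|X_i\|^2).$$

For any matrix $T$ with zero diagonal, expanding in the variables $u_j-p$ gives

$$\mathbb E(u^TTu)^2=O\big(p^2\|T\|_F^2+kp^3(\|T\mathbf 1\|^2+\|T^T\mathbf 1\|^2)\big),$$

where $\|\cdot\|_F$ is the Frobenius norm. Take $T=\operatorname{diag}(X_i)G$ or $T=\operatorname{diag}(G_i)X$, and sum over $i$. By (2.2), the terms $\|T\|_F^2$ total $O(\lambda n)$, and the terms $\|T\mathbf 1\|^2+\|T^T\mathbf 1\|^2$ total $O(n^{1.2})$. Hence

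$$\sum_i\mathbb E(\partial_iF)^2=O(p\lambda k).$$

Also $\mathbb EF=2p^2(1-p)X\cdot G=O(pk\sqrt\lambda)$, so $\mathbb EF^2=O(p^2k^2\lambda)$. As $\psi\le2/k$ and $|\psi(s+1)-\psi(s)|\le4/k^2$, a further use of (1.3) gives

$$\operatorname{Var}(\psi F)=O(k^{-2}p^2\lambda k+k^{-3}\mathbb EF^2)=O(p^2/L).$$

Finally, $|\psi F|\le n^3$ always, so the event that $S$ is not good is negligible. □

**Lemma 2.6.** *Fix $\omega\ge1$. If $|X|\le\omega L$ and $|X|_\infty\le\omega$, then*

$$\mathbb E\exp(X\cdot\Delta)\le1+O(\tau^2p^2|X|^2+n^{-2-a}).$$

*Proof.* Let $X'=MX$ and $\xi=X'\cdot Z$. Then $X\cdot\Delta=\xi-\mathbb E\xi$ and $\mathbb E\xi=X'\cdot\zeta=o(1)$. By Lemma 2.3, $|X'|\le2|X|$ and $|X'|_\infty=O(\sqrt L)$. We have

$$\mathbb E\exp(\xi-\mathbb E\xi)\le1+\operatorname{Var}\xi+O\big(\mathbb E[\exp|\xi|;\ |\xi-\mathbb E\xi|>1]\big).$$

By Lemma 2.5, only the last term needs attention.

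Put $\Lambda=\Lambda(X')$ and $h=|S\cap\Lambda|$. Pairs not contained in $\Lambda$ contribute $o(1)$ to $\xi$. Among the pairs of $\mathcal E^+$ inside $\Lambda$, at most $h(\tau^{-3}+K_0)$ meet $\Gamma$ or an index counted in Lemma 2.4(c). They contribute $O(h\tau^{-3}\sqrt L)$. The remaining pairs have $Z_e=O(\tau)$, and contribute $O(\tau h|X'|)$. Therefore

$$|\xi|\le o(L)\,h+o(1).$$

Let $\mathcal B$ be the event that either $h\ge3$, or $h\ge1$ and $\Gamma\cap\Lambda\ne\emptyset$. By (2.3) and (2.4),

$$\mathbb E[\exp|\xi|;\mathcal B]\le\sum_{h\ge3}n^{-(0.8-o(1))h}+n^{o(1)}|\Lambda|^2p\,n^{-1-6a}=O(n^{-2-a}).$$

Outside $\mathcal B$, the inequality $|\xi-\mathbb E\xi|>1$ forces $S\cap\Lambda$ to be a pair $e$, with $\xi=X'_eZ_e+o(1)$ and $|X'_eZ_e|>1/2$. This case contributes at most a constant times

$$\sum_ep^2(X'_e)^2\ \mathbb E\big[Z_e^2\exp(O(\sqrt L)|Z_e|)\ \big|\ e\subseteq S\big].\tag{2.10}$$

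For good $S\supseteq e=\{i,j\}$, (2.8) gives

$$\sqrt L|Z_e|=O\Big(1+g_i+g_j+\frac1s\sum_{l\in S}g_l\Big),\qquad g_l=\frac{\sqrt L}{k}|(Gu)_l|.$$

If $\|w\|_\infty\le1$, then $\mathbb E\exp(w^T(u-p\mathbf 1))\le\exp(p\|w\|^2)$. With (2.2), this shows that $g_l$ has bounded exponential moments of every fixed order, even given that up to three specified indices lie in $S$. By the inequalities of Jensen and Hölder, the same is true of $\sqrt L|Z_e|$ given $e\subseteq S$. So (2.10) is $O(p^2|X|^2/L)$. □

We stop the process at the first time that is not regular, or directly after the first set that is not good. From then on the increments are zero. Multiplying the bounds of Lemma 2.6 gives

$$\mathbb E\exp(X\cdot R^{(t)})\le\exp\big(O(\tau^2\lambda|X|^2)+o(1)\big)\qquad(|X|\le\omega L,\ |X|_\infty\le\omega).\tag{2.11}$$

Rescale an arbitrary $X\ne0$ to have norm $L/(\tau\sqrt k)\le1$. The exponent in (2.11) is then $O(L)$, and Markov's inequality at level $L/\sqrt\tau$ gives

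$$|X\cdot R^{(t)}|\le\sqrt{\tau k}\,|X|\quad\text{w.o.p.}\tag{2.12}$$

The same bound holds for $R^{(m)}-R^{(t)}$ when $X$ is determined by $u_1,\dots,u_t$.

**Lemma 2.7.** *With probability $1-O(n^{-40})$, every time is regular and every set is good.*

*Proof.* By Lemmas 2.1 and 2.4, it suffices to show that the four inequalities of Definition 2.2 hold w.o.p. at every time reached through regular times and good sets. The bound on the entries follows from (2.12).

The increments of $\|R^{(t)}_j\|^2$ are at most $n^{1/2+o(1)}$ in absolute value. By Lemma 2.5, their conditional means are $O(\tau^2np^2)$ and their conditional variances are at most $n^{-1+o(1)}$. So (1.2) gives $\|R^{(t)}_j\|^2\le O(\tau^2\lambda n)+n^{0.6}\le\lambda n$.

For a unit vector $v$, Lemma 2.5 gives $\mathbb E\|\Delta v\|^2=O(np^2)$. Since $\|\Delta\|=O(k)$, the matrix form of (1.2) gives $\|R^{(t)}\|\le n^{0.6}$.

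Finally, $P_{t+1}-P_t$ is the projection onto the space of matrices $QT$, where $T=\sum_{j\in S}y_j\sigma(j,S)$. We have $|T|^2\ge(s-2)\|y\|^2$, so (2.5) gives $|QT|^2\ge k\|y\|^2/2$ for good $S$. With $X=Qe$,

$$(P_{t+1}-P_t)_{ee}=\max_{y\ne0}\frac{(X\cdot T)^2}{|QT|^2}\le\frac2k\sum_{j\in S}(Xu)_j^2.$$

For good $S$ the right-hand side is $O(1/k)$, by (2.5). Its conditional mean is at most $4p^2/k$, because $X\mathbf 1=0$. These means total at most $4\lambda/k\le1/(2L)$, and $(P_0)_{ee}=2/(n-1)$. By (1.2), the bound $1/L$ is exceeded with probability $\exp(-\Omega(k/L))$. □

**Theorem 2.8.** *There is a random $R\in\mathcal S_0$ such that, with $W=H+R$ and $A=kI+J-2W$, the following hold w.h.p.*

*(a) $(Au_c)_j=0$ for all $c$ and all $j\in S_c$.*

*(b) $(Au_c)_j\ge(1-\rho_2)k/2$ for all $c$ and all $j\notin S_c$.*

*(c) For any fixed $\omega\ge1$ and $\beta>0$, we have $x^TRx\le\beta k\|x\|^2$ for all $x\in\mathbb Z^n$ with $\|x\|_1=\lceil\omega k\rceil$.*

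*(d) The matrices $u_cu_c^T$, $c\in[m]$, are linearly independent.*

*Proof.* Run the process for each of the $m$ cyclic shifts of the columns, and for the reverse of each shift. W.h.p. none of these $2m$ runs stops early, and by Lemma 2.1(c) the exception in the definition of $\Gamma$ is never used. Let $R^\pi$ be the final matrix for the order $\pi$, and put

$$R=\frac1m\sum_\pi R^\pi.$$

(a) Let $j\in S_c$ and $s=|S_c|$. If $\mathcal I$ is the set of columns preceding $c$ in $\pi$, then (2.6) and (2.7) give $((H_{\mathcal I}+R^\pi)u_c)_j=\mu(s)/2$. Each $d\ne c$ precedes $c$ in exactly $m$ orders. Summing over $\pi$ gives

$$((H_{[m]\setminus\{c\}}+R)u_c)_j=\mu(s).$$

Column $c$ itself contributes $(1-p^2)(s-1)$. Hence $(Wu_c)_j=(k+s)/2$, as required.

(b) Let $j\notin S_c$ and $\sigma=\sigma(j,S_c)$. In any order, the steps before and after column $c$ contribute $o(k)$ to $\sigma\cdot R^\pi$, by (2.12). For the earlier steps, this uses their independence of $S_c$. By (2.5), the step at $c$ contributes $-\kappa|S_c|+o(k)$ if $j\in\Gamma$, and $o(k)$ otherwise. Thus

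$$(Wu_c)_j=(Hu_c)_j-\kappa|S_c|\,\frac{\#\{\pi\mid j\in\Gamma\text{ at column }c\}}m+o(k).$$

By Lemma 2.1(c), $(Hu_c)_j=O(k)$. The same lemma gives a constant $q$ such that every cyclic interval of at most $m/q$ columns contributes at most $(\rho_2-\rho_1)k/2$ to $(Hu_c)_j$. Neither constant depends on $\kappa$.

If $(Hu_c)_j>\rho_2k/2$, then $j\in\Gamma$ in every order in which $c$ is among the last $m/q$ columns. There are at least $m/q$ such orders. For a large enough constant $\kappa$, we therefore have $(Wu_c)_j\le\rho_2k/2+o(k)$ in all cases. Since $(Au_c)_j=|S_c|-2(Wu_c)_j$, this proves (b).

(c) Put $K=\lceil\omega k\rceil$. Call a pair *large* if $|x_ix_j|>\|x\|^2/L$. Then

$$\sum_{\{i,j\}\text{ large}}|x_ix_j|\le L\|x\|^2=o(\sqrt k)\|x\|^2.\tag{2.13}$$

So the large pairs contribute $o(k\|x\|^2)$ to $x^TR^\pi x$. Let $X$ have entries $x_ix_j$ on the other pairs and zeros on the large pairs. For a constant $\omega'$, apply (2.11) to $\omega'LX/\|x\|^2$. This gives

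$$\mathbb P\big(X\cdot R^\pi>3K\|x\|^2/\omega'\big)\le\exp(-3KL+o(kL)).$$

There are at most $(2n)^K$ vectors $x$ and $2m$ orders. A union bound with $\omega'$ large proves (c).

(d) The projection $Q_t$ annihilates $\chi(S_1),\dots,\chi(S_t)$. By (2.5), it does not annihilate $\chi(S_{t+1})$. □

## 3. Copositivity and the set of zeros.

We next show that the matrix $A$ of Theorem 2.8 is copositive. For $D\subseteq[m]$ and $x\in\mathbb R^n$, put

$$S_D=\bigcup_{c\in D}S_c,\qquad z_D(x)=\sum_{j\notin S_D}|x_j|,\qquad N(x)=\sqrt k\,\|x\|,$$

$$\Phi_D(x)=\sum_{c\in D}(u_c^Tx)^2+\rho N(x)z_D(x).$$

**Lemma 3.1.** *Fix $\omega\ge1$ and $\beta\in(0,1/2]$, and let $K=\lceil\omega k\rceil$. There is a constant $r$ such that the following holds w.h.p. For every $c_0\in[m]$ and every $x\in\mathbb Z^n$ with $\|x\|_1=K$, there is a set $D\ni c_0$ with $|D|\le r$ and*

$$x^THx\le\Phi_D(x)+\beta(N(x)^2+K^2).$$

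*Proof.* Put $\eta=(\rho/20)^2$. Let $D$ consist of $c_0$ and all $c$ with $|S_c\cap\operatorname{supp}x|>\eta k$. The sets $S_c$ have bounded pairwise intersections and $|\operatorname{supp}x|\le K$, so $|D|$ is at most a constant $r$. With $H'=H_{[m]\setminus D}$,

$$x^THx\le\sum_{c\in D}(u_c^Tx)^2+x^TH'x+o(1).$$

We first derive a tail bound. Let $\Theta\in\mathcal S_0$ be supported on the pairs inside a set $T$ with $|T|\le K$. Suppose that $|\Theta|_\infty\le1$ and

$$\sum_{e\subseteq V}|\Theta_e|\le L|V|/4\qquad(V\subseteq T,\ |V|\le\eta k).\tag{3.1}$$

Let $\xi_c=\Theta\cdot\chi(S_c)$ if $|S_c\cap T|\le\eta k$, and $\xi_c=0$ otherwise. Intersections of size at least three contribute at most $\sum_{h\ge3}(Kp)^hn^{h/4}$ to $\mathbb E\exp\xi_c$. Therefore

$$\mathbb E\exp\xi_c\le1+p^2\sum_e(\exp\Theta_e-1)+O(n^{-2.2}).$$

Now fix $D$ and condition on the columns in $D$. By Markov's inequality, the following holds with probability at least $1-\exp(-y)$: either some $c\notin D$ has $|S_c\cap T|>\eta k$, or

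$$\Theta\cdot H'\le(1+|\Theta|_\infty)\lambda|\Theta|^2/2+y+1.\tag{3.2}$$

We apply this to all sets $D$ of size at most $r$, and only with $T\subseteq\operatorname{supp}x$. For the set $D$ attached to $x$, the first alternative is then excluded.

Order $\operatorname{supp}x$ by listing the elements of $S_D$ first and the others by decreasing $|x_j|$, breaking ties by index. Let $T_h=\{j\notin S_D\mid|x_j|\ge h\}$ and $h_0=\lceil8\omega/\beta^2\rceil$. For $1\le h\le h_0$, define $X^h\in\mathcal S_0$ by

$$X^h_{ij}=x_i\operatorname{sign}(x_j)\quad\text{if $i$ precedes $j$ and $j\in T_h$},$$

with zeros on all other pairs. Then $|X^h|^2\le|T_h|\,\|x\|^2$.

Take $\Theta=\theta X^h/\|x\|$, where

$$\theta=\sqrt{2L/\lambda}=(4/\rho+o(1))L/\sqrt k=o(1).$$

Condition (3.1) holds because $\sum_{e\subseteq V}|\Theta_e|\le\theta|V|^{3/2}$. The matrix $\Theta$ is determined by $D$, $h$, $\|x\|^2$ and the restriction of $x$ to $S_D\cup T_h$. For $|T_h|=t$ there are at most $n^t\exp(O(k))$ such choices. Using $y=tL+O(k)$ in (3.2), we get w.h.p., for all choices simultaneously,

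$$\Theta\cdot H'\le(2+o(1))L|T_h|+O(k).$$

By (2.1), $4L/\theta\le\rho\sqrt k$. Hence $2X^h\cdot H'\le\rho N(x)(|T_h|+o(k))$. Since $\sum_h|T_h|\le z_D(x)$,

$$2\sum_{h\le h_0}X^h\cdot H'\le\rho N(x)z_D(x)+o(kN(x)).\tag{3.3}$$

Let $X^*$ be the off-diagonal part of $xx^T$ minus $\sum_{h\le h_0}X^h$. It satisfies $|X^*_{ij}|\le|x_ix_j|$, and it is determined by $D$ and the restriction of $x$ to $S_D\cup T_{h_0}$. Here $|T_{h_0}|\le K/h_0$. As $|H'|_\infty=O(\sqrt k)$, (2.13) lets us delete the large pairs from $X^*$ at a cost of $o(N(x)^2)$.

After this deletion, $\Theta=\beta LX^*/\|x\|^2$ satisfies $|\Theta|_\infty\le\beta$, $|\Theta|\le\beta L$ and (3.1). Using $y=KL/h_0+O(k)$ in (3.2) gives

$$X^*\cdot H'\le\Big(\beta\lambda L+\frac K{\beta h_0}+o(k)\Big)\|x\|^2\le\Big(\frac\beta4+o(1)\Big)N(x)^2.$$

Adding twice this bound to (3.3) proves the lemma. □

**Lemma 3.2.** *For each fixed $\beta>0$ there is a constant $r$ such that the following holds w.h.p. For every $c_0\in[m]$ and every $x\in\mathbb R^n$, there is a set $D\ni c_0$ with $|D|\le r$ and*

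$$x^TWx\le\Phi_D(x)+\beta(N(x)^2+\|x\|_1^2).$$

*Proof.* Apply Lemma 3.1 and Theorem 2.8(c) with parameters $\omega$ and $\beta'$. Scale $x\ne0$ so that $\|x\|_1=K$. Let $\hat x$ be the sum of $K$ independent vectors, each equal to $\operatorname{sign}(x_i)$ times the $i$th unit vector with probability $|x_i|/K$. Then $\hat x\in\mathbb Z^n$, $\|\hat x\|_1=K$ and $\mathbb E\hat x=x$. Since $W$ has zero diagonal,

$$\mathbb E\,\hat x^TW\hat x=(1-1/K)x^TWx.$$

Also $\mathbb E\,N(\hat x-x)^2\le kK\le K^2/\omega$. By (1.2) and a union bound, the largest of the deviations $|u_c^T(\hat x-x)|$ and $|z_D(\hat x)-z_D(x)|$, over all $c$ and all $|D|\le r$, has expectation $O(\sqrt{KL})=o(K)$. Averaging the bounds for $\hat x$ gives

$$x^TWx\le\max_{D\ni c_0,\ |D|\le r}\Phi_D(x)+\big(4\beta'+\omega^{-1/2}+o(1)\big)(N(x)^2+K^2).$$

It remains to take $\omega$ large and $\beta'$ small. □

**Theorem 3.3.** *Suppose that $k/L^2\to\infty$, $k\le n^{o(1)}$ and $m=\lfloor(1-\varepsilon)m_1\rfloor$. Then w.h.p. the matrix $A$ of Theorem 2.8 is copositive and*

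$$\mathcal V^A=\bigcup_{c=1}^m\mathbb R_+u_c.$$

*Proof.* By Theorem 2.8(a), each $u_c$ is a zero. Let $x\in\mathbb R^n_+\setminus\{0\}$ satisfy $x^TAx\le0$. We must show that $x$ is a multiple of some $u_c$. Put $\delta=(1-\rho_2)/8$, and use Lemma 3.2 with a small $\beta\le1/100$.

We first show that some $S_c$ carries all but a fraction $\delta$ of $\|x\|_1$. Write $N=N(x)$ and scale $x$ so that $N^2+\|x\|_1^2=1$. Let $D$ be given by Lemma 3.2. Partition $S_D$ into sets $S'_c\subseteq S_c$, $c\in D$. By Lemma 2.1(a), $|S_c\setminus S'_c|=O(1)$. Put

$$y_c=\sum_{j\in S'_c}x_j,\qquad y=\sum_cy_c,\qquad b=\Big(\sum_cy_c^2\Big)^{1/2},\qquad z=z_D(x).$$

Then $u_c^Tx=y_c+o(N)$, $b\le y$, $b\le(1+o(1))N$ and $\|x\|_1=y+z$. Lemma 3.2 gives

$$\begin{aligned}2\beta+o(1)&\ge N^2+(y+z)^2-2b^2-2\rho Nz\\&=2b(N-b)+(N-b-z)^2+(y-b)(y+b+2z)+2(1-\rho)Nz.\end{aligned}$$

Consider the compact set of nonnegative $(N,y,z,b)$ with $b\le\min\{N,y\}$ and $N^2+(y+z)^2=1$. On this set the last expression is nonnegative, and it vanishes only when $z=0$ and $N=y=b=1/\sqrt2$. For small $\beta$ and large $n$, our values are therefore as close to this point as we wish. Since $\max_cy_c\ge b^2/y$, the claim follows.

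Fix such a $c$, and rescale $x$ so that $\|x\|_1=|S_c|$. Put $v=x-u_c$. Now write $N=N(v)$ and $z=\sum_{j\notin S_c}x_j\le\delta|S_c|$. We have $\mathbf 1^Tv=0$, $u_c^Tv=-z$ and $\|v\|_1\le z+2N$.

Apply Lemma 3.2 to $v$ with $c_0=c$. Then $z_D(v)\le z$. Partitioning $S_D$ as before, with $S'_c=S_c$, gives

$$\sum_{d\in D}(u_d^Tv)^2\le2z^2+o(N^2+z^2).$$

Consequently

$$v^TAv\ge N^2-4z^2-2Nz-(2\beta+o(1))(9N^2+2z^2)\ge N^2/4-7z^2.$$

By Theorem 2.8(a) and (b),

$$0\ge x^TAx=2v^TAu_c+v^TAv\ge\big((1-\rho_2)k-7z\big)z+N^2/4\ge N^2/4.$$

Hence $v=0$. □

## 4. Entry into the interior.

We now return to the full range $1\le k\le n^{o(1)}$. Let $m_{\rm pos}$ be the first $m$ for which $U_m$ is entrywise positive, and let $m_{\rm int}$ be the first $m$ for which $U_m\in\operatorname{int}(\mathcal C^*)$. Both properties persist as $m$ grows. Since $\mathcal C^*\subseteq\mathcal N$, we have $m_{\rm int}\ge m_{\rm pos}$. The following covering estimate is standard.

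**Lemma 4.1.** *W.h.p. $m_{\rm pos}=(1+o(1))m_0$.*

*Proof.* An off-diagonal entry of $U_m$ is zero with probability $(1-p^2)^m$. For $m\sim(1\pm\varepsilon)m_0$, the expected number of such entries is $n^{\mp2\varepsilon+o(1)}$. Entries on disjoint pairs are independent. Entries on two overlapping pairs both vanish with probability $(1-2p^2+p^3)^m=(1+o(1))(1-p^2)^{2m}$. The inequalities of Markov and Chebyshev finish the proof. □

To pass the threshold $m_1$, we construct a second decomposition of $U_m$. Each of its main vectors has a few large entries at random positions. Its other entries are placed at indices that are unusually well correlated with those positions.

**Theorem 4.2.** *Fix $\varepsilon>0$ and let $m=\lceil\max\{m_0/2,\ (1+\varepsilon)m_1\}\rceil$. Then w.h.p. $U_m-I\in\mathcal C^*$.*

*Proof.* Write $U=U_m=BB^T$ and $\lambda=mp^2$. Then $\lambda\ge L$, $8\lambda L\ge(1+\varepsilon)k$ and $\lambda=n^{o(1)}$. Choose $\alpha\in(0,1)$ with $(1+\alpha)^2<(1-\alpha)(1+\varepsilon)$. Put $b=\alpha/4$ and $\gamma=(1+\alpha)^2/(2\alpha)$. Then choose $\beta>0$ such that

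$$\beta\gamma\le1/2,\qquad(1+b)/(1-\beta\gamma)\le1+\alpha/2.$$

In this proof, $\delta$ is a positive constant that may decrease from line to line.

Call a number $y$ *typical* if $|y/\lambda-1|\le\beta$, and call a pair $\{i,j\}$ typical if $U_{ij}$ is. Define $g(y)=1+\gamma(y/\lambda-1)$ for typical $y$, and $g(y)=1$ otherwise. A Poisson variable $Y$ of mean $\lambda$ is atypical with probability $O(n^{-\delta})$, because $\lambda\ge L$. Together with Taylor's theorem, this gives

$$\mathbb Eg(Y)=1+O(n^{-\delta}),\qquad\mathbb Eg(Y)^{1+b}\le1+\frac{b(1+\alpha/2)\gamma^2}{2\lambda}+O(n^{-\delta}).\tag{4.1}$$

Let $j_1,\dots,j_l$ be distinct, with $l\le4$. Let each $f_i$ be $g$, $g^{1+b}$, or the indicator of the atypical values. We claim that w.o.p.

$$\frac1n\sum_{h\notin\{j_1,\dots,j_l\}}\prod_if_i(U_{hj_i})=\prod_i\mathbb Ef_i(Y)+O(n^{-1/3}).\tag{4.2}$$

Indeed, w.o.p. the rows $j_1,\dots,j_l$ of $B$ each contain $mp+O(n^{0.55})$ ones, and any two of them share at most $n^{o(1)}$ ones. Given these rows, the vectors $(U_{hj_i})_{i\le l}$ are independent for different $h$. Each is within $O(n^{-0.4})$, in total variation, of $l$ independent copies of $Y$. So (4.2) follows from (1.2).

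We may therefore fix a matrix $U$ for which (4.2) always holds, with $U_{jj}/\lambda=(1+o(1))n/k$ and with $U_{ij}=O(\lambda)$ for $i\ne j$. In particular, each index lies in $O(n^{1-\delta})$ atypical pairs. All further randomness is auxiliary.

Let $\eta_1,\dots,\eta_n$ be independent Bernoulli variables with mean

$$\nu=\frac{2(1-\alpha)\lambda L}{\gamma^2n},$$

and put $w_j=\prod_{h\ne j}g(U_{hj})^{\eta_h}$. Given $\eta$, let $\xi_1,\dots,\xi_n$ be independent Bernoulli variables, where $\xi_j$ has mean $kLw_j/n$ if this is at most $1$, and $\xi_j=0$ otherwise. Define $x\in\mathbb R^n_+$ by

$$x_j=\frac\alpha\nu\eta_j+\frac n{kL}\xi_j.$$

The moments of the $w_j$ factorise over $h$. Since $\nu n=n^{o(1)}$, (4.2) gives

$$\mathbb E\prod_iw_{j_i}^{t_i}=\exp\Big(\nu n\Big(\prod_i\mathbb Eg(Y)^{t_i}-1\Big)+O(n^{-\delta})\Big)\qquad(t_i\in\{1,1+b\}).$$

By (4.1), this is $1+O(n^{-\delta})$ if every $t_i$ is $1$. It is $O(n^{b(1-\alpha/2)})$ if exactly one $t_i$ is $1+b$. Conditioning on $\eta_h=1$, for a further index $h$, multiplies the moment by $(1+O(\nu))\prod_ig(U_{hj_i})^{t_i}$.

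It follows that the cut-off in the definition of $\xi_j$ is negligible. For example,

$$\mathbb E[w_iw_j;\ w_i>n/(kL)]\le(kL/n)^b\,\mathbb Ew_i^{1+b}w_j=O(n^{-\delta}).$$

For a typical pair we thus obtain

$$\mathbb Ex_ix_j=\alpha^2+2\alpha g(U_{ij})+1+O(n^{-\delta})=(1+\alpha)^2\frac{U_{ij}}\lambda+O(n^{-\delta}).\tag{4.3}$$

On the diagonal, the choice of $\alpha$ gives

$$\mathbb Ex_j^2\le\frac{\alpha^2}\nu+O\Big(\frac n{kL}\Big)=\frac{(1+\alpha)^4n}{8(1-\alpha)\lambda L}+o\Big(\frac nk\Big)\le(1-\delta)(1+\alpha)^2\frac nk.\tag{4.4}$$

Let $x'=0$ if the support of $x$ contains an atypical pair, and let $x'=x$ otherwise. By the moment bounds, any $l\le4$ given indices all lie in $\operatorname{supp}x$ with probability at most $n^{-l+o(1)}$. Also $x_j\le n^{1+o(1)}$. For a typical pair, it follows that

$$0\le\mathbb E(x_ix_j-x'_ix'_j)\le n^{2+o(1)}\big(n^{1-\delta}n^{-3}+n^{2-\delta}n^{-4}\big).$$

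So (4.3) and (4.4) remain true for $x'$, with a smaller $\delta$. On atypical pairs $\mathbb Ex'_ix'_j=0$. Now fix $\delta$ and put

$$E=\frac{U-I}\lambda-\frac{1-n^{-\delta/2}}{(1+\alpha)^2}\,\mathbb E\,x'x'^T.$$

The off-diagonal entries of $E$ are nonnegative, and their sum in each row is $O(n^{1-\delta/2})$. The diagonal entries are $\Omega(n/k)$. Thus $E$ is nonnegative and diagonally dominant, and every such symmetric matrix is completely positive [13]. As $\mathbb E\,x'x'^T\in\mathcal C^*$, we get $U-I\in\mathcal C^*$. □

We can now put the two sides together.

**Theorem 4.3.** *Let $1\le k\le n^{o(1)}$ and fix $\varepsilon\in(0,1)$.*

*(a) W.h.p., simultaneously for all $m\ge(1+\varepsilon)\,n^2/(8k\log n)$,*

$$U_m\in\operatorname{int}(\mathcal C^*)\iff U_m\text{ has no zero entry}.$$

*(b) Suppose also that $k/\log^2n\to\infty$. Then w.h.p., simultaneously for all $m\le(1-\varepsilon)\,n^2/(8k\log n)$, we have $U_m\in\operatorname{bd}(\mathcal C^*)$. Moreover, $\sum_{c\le m}u_cu_c^T$ is the only decomposition of $U_m$ into terms $vv^T$ with $v\in\mathbb R^n_+\setminus\{0\}$, up to reordering and merging proportional terms. In particular, the cp-rank of $U_m$ is $m$.*

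*Proof.* (a) Let $m'$ be the integer in Theorem 4.2. If $(1+\varepsilon)m_1\le m<m'$, then $m<m_0/2$, and both sides of the equivalence are false by Lemma 4.1.

Suppose that $m\ge m'$ and that $U_m$ is entrywise positive. Let $A\in\mathcal C$ satisfy $\langle A,U_m\rangle=0$. By Theorem 4.2, $U_m-I\in\mathcal C^*$, and hence $\operatorname{trace}A=0$. A copositive matrix of trace zero is entrywise nonnegative. Since $U_m$ is positive, this forces $A=0$. By (1.1), $U_m$ is interior. The converse is immediate.

(b) For $m=\lfloor(1-\varepsilon)m_1\rfloor$, take the matrix $A$ of Theorem 3.3. By (1.1), $U_m$ lies on the boundary. Every vector in a nonnegative decomposition of $U_m$ belongs to $\mathcal V^A$, and so is a multiple of some $u_c$. Theorem 2.8(d) then determines the total weight on each ray.

For smaller $m$ the same matrix $A$ shows that $U_m$ is on the boundary. Uniqueness follows by adding the omitted terms to any given decomposition. □

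**Corollary 4.4.** *Let $1\le k\le n^{o(1)}$ and fix $\varepsilon\in(0,1)$. The following hold w.h.p.*

*(a) If $k\le(16-\varepsilon)\log^2n$, then*

$$m_{\rm int}=m_{\rm pos}=(1+o(1))\frac{2n^2\log n}{k^2}.$$

*(b) If $k/\log^2n\to\infty$, then*

$$m_{\rm int}=(1+o(1))\frac{n^2}{8k\log n},$$

*and $U_m\in\operatorname{bd}(\mathcal C^*)\cap\operatorname{int}(\mathcal S_+\cap\mathcal N)$ whenever $(1+\varepsilon)m_0\le m\le(1-\varepsilon)m_1$.*

*Proof.* We have $m_1/m_0=k/(16L^2)$. So the claims about $m_{\rm int}$ follow from Lemma 4.1 and from Theorem 4.3, applied with an arbitrarily small parameter.

For the last claim, it remains to check that $U_m$ is positive definite at $m=\lceil(1+\varepsilon)m_0\rceil$. This matrix is the sum of $mp^2J$, the matrix $H_{[m]}$, and a diagonal matrix whose entries are w.h.p. at least $n^{1-o(1)}$. By Lemma 2.1(b), $\|H_{[m]}\|\le n^{0.6}$. □

For example, take $k=\log^3n$. The matrix $U_m$ is positive definite and entrywise positive after about $2n^2/\log^5n$ columns. It stays on the boundary, with a unique decomposition, until there are about $n^2/(8\log^4n)$ columns. In between, no matrix in $\mathcal S_++\mathcal N$ can serve as the matrix $A$ in (1.1).

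When $k$ is of order $\log^2n$ and at least $16\log^2n$, our results give only $(1-o(1))m_0\le m_{\rm int}\le(1+o(1))m_1$. This locates the threshold up to a constant factor. We have not determined that constant, and we have not treated $k\ge n^{\Omega(1)}$ or factors whose nonzero entries are unequal.
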